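# Completing a Dendrogram Under the γ Constraint: Dead-Ends, Hardness and Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The γ constraint of Davidson and Ravi forbids joining two clusters whose centroids are more than γ apart. Joins move centroids, so whether a dendrogram can be completed depends on their order. For $n$ points in $d$-dimensional Euclidean space, with no other constraints, we study the least value $\gamma^*$ for which some order succeeds. The closest-pair algorithm can need a value $\Omega(\log n)$ times larger, even on a line. Up to a constant, this is as bad as any order can be. Our main result is that $\gamma^*$ equals the value of a fractional relaxation to within an absolute constant factor. This gives a constant factor approximation in time $\min\{n^{O(d)},n^{O(\log^2 n)}\}$, and an $O(\sqrt{\log n})$ approximation in polynomial time in all dimensions, both with unit-cost real arithmetic. When $d$ is part of the input, approximating $\gamma^*$ within a factor of 1.002 is **NP**-hard.

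## 1. INTRODUCTION AND MOTIVATION

Agglomerative clustering starts from singletons and joins two clusters at a time until one remains. Constraints can stop this process early. Davidson and Ravi [7, 8] showed that, under cannot-link constraints, joining the closest pair can reach a *dead-end*: no legal join is left, although another order would have gone further. They also showed that must-link and ε constraints cause no such trouble.

The same work introduces the **γ constraint**, which permits a join only when the two centroids are within distance γ. It is used there to save distance computations. In this paper we ask what it does to the dendrogram. *How large must γ be for some order of joins to reach a single cluster, and can such an order be found?*

If clusters were compared by their nearest points, the answer would be the longest edge of a minimum spanning tree, and the closest-pair order would be optimal. Centroids behave differently. A join can open a gap that can never be crossed, or carry a cluster to where it is needed.

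We know of no earlier work on this question. The closest work on centroid linkage compares each join with the closest pair *currently* available, and bounds the running time or the height of the tree [3, 4]. Other analyses of agglomerative algorithms [1] and relaxations of hierarchical clustering [6] concern cluster diameters or cut costs. These results do not compare the longest join with that of the best order.

| Method | Time | Value of γ needed, divided by $\gamma^*$ |
|---|---|---|
| Any order | polynomial | at most $2\ln n$ |
| Closest pair | polynomial | at least $(\log_2 n)/5$ on some inputs with $d=1$ |
| Section 6.1 | $\min\{n^{O(d)},n^{O(\log^2 n)}\}$ | $O(1)$, independent of $d$ |
| Section 6.2 | polynomial | $O(\sqrt{\log n})$, independent of $d$ |

**Table 1: Results for Completing a Dendrogram**

Our contributions are the following.

- We show that feasibility is **NP**-complete in unbounded dimension, and that $\gamma^*$ is then hard to approximate within 1.002 (Section 2).
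- We determine the worst-case loss of the closest-pair algorithm to be $\Theta(\log n)$ (Sections 3 and 4).
- We define fractional dendrograms and round them with only a constant loss (Section 5). The rounding uses the recent solution of the Komlós problem by Guo, Fang and Lu [11, 12].
- We derive the two approximation algorithms in Table 1 (Section 6).

## 2. FEASIBILITY UNDER THE γ CONSTRAINT

Let $S$ consist of points $x_1,\dots,x_n\in\mathbb R^d$. Points may coincide, but are not all equal. We write $c(A)$ for the centroid of a cluster $A$, and $\|\cdot\|$ for the Euclidean norm.

DEFINITION 2.1. *A **dendrogram** is a rooted binary tree whose leaves are the $n$ points. Its **width** is the largest value of $\|c(A)-c(A')\|$ over sibling clusters $A,A'$. The least width of a dendrogram for $S$ is denoted by $\gamma^*$.*

The **Dendrogram Completion problem** (DC) is the following.

*Instance:* Points $S$ with rational coordinates and a rational number γ.

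*Question:* Is $\gamma^*\le\gamma$?

THEOREM 2.1. *When $d$ is part of the input, DC is **NP**-complete, and approximating $\gamma^*$ within a factor of 1.002 is **NP**-hard.*

**Proof:** See Appendix.

Our algorithms take rational input. Their running times count real arithmetic operations and square roots at unit cost, and omit factors polynomial in the input length.

## 3. BOUNDING THE VALUE OF γ

Let $\operatorname{Var}(A)$ be the mean of $\|x_i-c(A)\|^2$ over $A$. Part (a) below is an analogue of the harmonic bound in block stacking (see [14]).

LEMMA 3.1. *In a dendrogram of width at most γ, the following hold.*

*(a) Clusters $A'\subseteq A$ satisfy $\|c(A')-c(A)\|\le\gamma\ln(|A|/|A'|)$. If $A'$ is a child of $A$, this distance is also at most γ.*

*(b) Every cluster satisfies $\operatorname{Var}(A)\le\frac12\gamma^2\ln|A|$.*

**Proof:** Let $A$ have children $A_1,A_2$ and put $p=|A_1|/|A|$. Then $\|c(A_1)-c(A)\|\le(1-p)\gamma\le\gamma\ln(1/p)$. Summing along a path gives (a). For (b), use induction with

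$$\operatorname{Var}(A)\le p\operatorname{Var}(A_1)+(1-p)\operatorname{Var}(A_2)+p(1-p)\gamma^2$$

and the inequality $p\ln p+(1-p)\ln(1-p)\le-2p(1-p)$. □

By (a), every point is within $\gamma^*\ln n$ of $c(S)$. This has the following consequence.

OBSERVATION 3.1. *Every dendrogram has width at most $\operatorname{diam}(S)\le2\gamma^*\ln n$.*

## 4. THE γ CONSTRAINT AND IRREDUCIBLE CLUSTERINGS

Following [7], a clustering is *irreducible* if it admits no legal join. We show that choosing the closest pair improves Observation 3.1 by at most a constant factor.

THEOREM 4.1. *For infinitely many $n$, there are $n$ points on a line with $\gamma^*\le5/2$ on which the closest-pair algorithm stops at an irreducible clustering with two or more clusters whenever $\gamma\le\frac12\log_2n$.*

**Proof:** Let $m\ge2$ be a power of two. Choose sites $z_0<\dots<z_{m-1}$ whose gaps lie in $[1,5/4]$ and strictly decrease from left to right. Put $2^i$ points at $z_i$, so that $n=2^m-1$.

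Join the points at each site, and then absorb the sites from left to right. The centroid of sites $0,\dots,i$ is within $5/4$ of $z_i$, because a distribution on $\{0,\dots,i\}$ with weights proportional to $2^{-t}$ has mean at most 1. Hence $\gamma^*\le5/2$.

Now run the closest-pair algorithm without the constraint. It first joins coincident points. Suppose its clusters are the $m/\ell$ blocks of $\ell$ consecutive sites. All blocks have the same relative weights, so the gaps between their centroids lie in $[\ell,5\ell/4]$ and strictly decrease. The two rightmost blocks are therefore joined next. The right one is heavier, so the gap to the left of the new cluster is at least $3\ell/2$. Joins further to the left only enlarge this gap.

Repeating the argument, the blocks are paired off from right to left, and $\ell$ doubles. The last join has length at least $m/2>\frac12\log_2n$. With the constraint, the algorithm follows the same sequence until the closest pair is too far apart. □

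Good orders can look quite unlike the usual ones.

**Example:** Let $S=\{1,\dots,n\}$ with $n=2^L$. If all clusters are intervals, the last join has length exactly $n/2$. Instead, label the points by the strings of $\{0,1\}^L$ in order of Hamming weight, and cluster them by common prefixes. Points whose labels differ in one bit are within $2\binom{L}{\lfloor L/2\rfloor}\le2n/\sqrt L$ of each other. Such pairs match up sibling clusters, so the width is at most $2n/\sqrt L$. Together with Lemma 3.1(b), this gives $\gamma^*=\Theta(n/\sqrt{\log n})$. Thus, even for equally spaced points, a constant factor approximation must use interleaved clusters. □

## 5. FRACTIONAL DENDROGRAMS

### 5.1 Preliminaries

We now allow a point to be divided among clusters.

DEFINITION 5.1. *A **fractional dendrogram** is a finite rooted tree in which each node $v$ has a nonzero vector $y_v\in\mathbb R_{\ge0}^n$ and an integer **rank** $r(v)$, subject to three conditions.*

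*(a) The root has the all-ones vector, and the vector of each internal node is the sum of its children's vectors.*

*(b) Each leaf has rank 0 and a vector supported on one point.*

*(c) Ranks strictly decrease from parent to child.*

*The **mass** of $v$ is $m_v=\sum_iy_v(i)$, and its **centroid** is $c_v=\sum_iy_v(i)x_i/m_v$. The **step** is the largest distance between the centroids of a parent and a child. The tree is **$B$-spread** if $y_v(i)\le B^{-r(v)}m_v$ for all $v$ and $i$.*

The spread condition cannot be dropped. Without it, we could cut each point of the Example into many equal pieces and apply the same labeling to the pieces, obtaining step at most 2.

LEMMA 5.1. *A dendrogram of width at most γ gives a 2-spread fractional dendrogram with step at most $2\gamma$ and root rank $\lfloor\log_2n\rfloor$, whose vectors are indicators of its clusters.*

**Proof:** Give cluster $A$ the rank $\lfloor\log_2|A|\rfloor$. Keep the root and the clusters whose parents have larger rank, and attach each to its nearest kept ancestor. That ancestor is less than twice as large as the original parent. By Lemma 3.1(a), the step is at most $\gamma+\gamma\ln2$. □

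Our main result is the converse.

THEOREM 5.1. *Given a 2-spread fractional dendrogram with step $g$, a dendrogram of width at most $5440\,g$ can be found in time polynomial in its size. Consequently, if φ is the infimum of the steps of 2-spread fractional dendrograms, then*

$$\varphi/2\le\gamma^*\le5440\,\varphi .$$

Rounding one rank at a time may move centroids by about $g$ at each of $\log n$ ranks, which would be no better than Observation 3.1. We must make these errors summable while every point keeps total weight exactly 1.

### 5.2 A Rounding Lemma

We use the following result, with $\kappa=8272$.

THEOREM 5.2 (Guo, Fang and Lu [12, Theorem 1.1]). *Given vectors of Euclidean norm at most 1, a deterministic algorithm finds signs for which every coordinate of the signed sum has absolute value at most κ. It uses polynomially many real arithmetic operations.*

The next lemma extends this to many Euclidean constraints at once. Its bit-by-bit scheme is that of Lovász, Spencer and Vesztergombi [13].

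LEMMA 5.2. *Let $Q$ be finite, let $\xi\in[0,1]^Q$, and let $p_q\in\mathbb R^n$ satisfy $\|p_q\|\le\alpha$ for $q\in Q$. Let $V_1,\dots,V_J$ be disjoint finite sets, and let $u_{vq}$ be vectors with $\sum_{v\in V_j}\|u_{vq}\|\le1$ for all $j,q$. Put $t_j=2^{j+1}\kappa$, and for $v\in V_j$ let*

$$W_v\ge\max\Big\{t_j,\ \sum_q\xi_q\|u_{vq}\|\Big\}.$$

*Then we can find $\chi\in\{0,1\}^Q$ in polynomial time such that*

$$\Big\|\sum_q(\chi_q-\xi_q)p_q\Big\|_\infty\le2\kappa\alpha,\qquad \Big\|\sum_q(\chi_q-\xi_q)u_{vq}\Big\|\le5\sqrt{t_jW_v}\quad(v\in V_j).$$

**Proof:** Round ξ down to multiples of $2^{-k_0}$, where $k_0=\lceil\log_2(10|Q|)\rceil$. The two errors are at most $\alpha/10$ and $1/10$.

For $k=k_0,\dots,1$, let $R$ index the current entries $\xi'_q$ that are odd multiples of $2^{-k}$. We add $\sigma_q2^{-k}$ to each of them, for signs $\sigma_q$ chosen below. We maintain $\sum_q\xi'_q\|u_{vq}\|\le2W_v$, so that

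$$w_v:=\sum_{q\in R}\|u_{vq}\|\le2^{k+1}W_v.$$

For $v\in V_j$, consider the quadratic form $F_v(a)=\sum_{q\in R}\langle u_{vq},a\rangle^2/\|u_{vq}\|$, omitting zero vectors. Its trace is $w_v$. Greedily choose a maximal orthonormal family $E_v$ of vectors $a$ with $F_v(a)>t_j$. Each can be found by completing squares, and $|E_v|\le w_v/t_j$.

For each $q\in R$, form a column with the following entries:

- the entries of $p_q/\alpha$;
- the number $2^{-j}\|u_{vq}\|$, for each $j$ and $v\in V_j$;
- the number $2^{-j}\langle u_{vq},a\rangle$, for each $j$, $v\in V_j$ and $a\in E_v$.

Its squared norm is at most $1+2\sum_j4^{-j}<9/4$. Theorem 5.2 gives signs with every row sum at most $3\kappa/2$ in absolute value.

By the first group of rows, the total error for the $p_q$ is at most $3\kappa\alpha/2+\alpha/10\le2\kappa\alpha$. By the second group, $\sum_q\xi'_q\|u_{vq}\|$ changes by at most $2^{-k}t_j$ in round $k$. Its total increase is at most $t_j\le W_v$, as required.

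Let $U=\sum_{q\in R}\sigma_qu_{vq}$. By the third group, the projection of $U$ on the span of $E_v$ has norm at most $t_j\sqrt{|E_v|}\le\sqrt{t_jw_v}$. For a unit vector $a$ orthogonal to $E_v$, Cauchy–Schwarz and maximality give

$$|\langle U,a\rangle|\le\sqrt{w_vF_v(a)}\le\sqrt{t_jw_v}.$$

So round $k$ contributes an error of at most $2^{-k}\sqrt{2t_jw_v}\le2^{1-k/2}\sqrt{t_jW_v}$. Since $\sum_{k\ge1}2^{1-k/2}<4.9$, the lemma follows. □

### 5.3 An Algorithm for Rounding a Fractional Dendrogram

The algorithm is shown in Figure 1. It first makes every internal node heavy, and then assigns whole points by a flow. Set

$$K=136,\qquad B=2^K,\qquad b=2^{42},\qquad \eta_r=12\kappa(b/\sqrt B)^r.$$

For all integers $j,r\ge1$, these values satisfy

$$135j\sqrt{t_j/b^j}\le2^{-j}/32,\qquad 6r\eta_r\le2^{-r}/32.\tag{1}$$

(Check $j=r=1$; each increment shrinks the left side by more than half.)

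---

**Input:** A 2-spread fractional dendrogram with step $g$.

**Output:** A dendrogram of width at most $40Kg$.

1. Replace every rank $r$ by $\lfloor r/K\rfloor$, and let $L$ be the new rank of the root. If $L=0$, return any dendrogram. Otherwise keep the root, the leaves, and the nodes whose new rank is positive and smaller than their parent's. Attach each to its nearest kept ancestor.

2. For $r=L-1,\dots,1$, perform *stage* $r$. Replace each maximal subtree whose root has rank at most $r$ by a red copy and a blue copy, with all vectors halved. Run the following *phase* with red active and blue passive, and then with the roles exchanged.

   (a) Let $M=b^r$, and let $Q$ be the set of active nodes of rank $r$ with mass below $M$. Put $\xi_q=m_q/M$ and $p_q=y_q/m_q$. Choose $\chi\in\{0,1\}^Q$ as in Claim 5.2.

   (b) Multiply all vectors in the subtree of each $q\in Q$ by $\chi_q/\xi_q$, deleting the subtree if $\chi_q=0$. The total weight of point $i$ changes by $e(i)=M\sum_q(\chi_q-\xi_q)p_q(i)$.

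   (c) Let $\pi(i)$ be the weight of $i$ on passive leaves. Multiply coordinate $i$ of every passive vector by $1-e(i)/\pi(i)$. Recompute the vectors of rank above $r$ by summation.

3. Assign the points to leaves and join them as in Claim 5.4.

**Figure 1: Rounding a Fractional Dendrogram**

---

**Proof of Theorem 5.1:** We prove four claims. Note that Step 2(c) restores the total weight of every point to 1.

CLAIM 5.1. *If $L=0$, every dendrogram has width at most $2Kg$. Otherwise Step 1 gives a $B$-spread fractional dendrogram with step at most $2Kg$.*

**Proof:** If $L=0$, every point is within $Kg$ of $c(S)$. Otherwise, a new edge replaces a path with at most $K$ nodes of the upper endpoint's new rank, followed by either one kept node or at most $K$ nodes of new rank 0. This path has fewer than $2K$ edges. Finally, $2^{-r}\le B^{-\lfloor r/K\rfloor}$. □

Rescale so that $2Kg=1$. We maintain the following invariants before each phase of stage $r$, and at the end of Step 2 with $r=0$. A copy inherits the history of its original.

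- **(I1)** Every centroid is within $1/2$ of its position after Step 1. Hence the step is at most 2.
- **(I2)** Every node of rank $s\le r$ has $y_v(i)\le2B^{-s}m_v$ for all $i$.
- **(I3)** Every node of rank $s>r$ has $m_v\ge b^s/2$.

They hold initially, since the root has mass $n\ge B^L$. Making the two copies preserves them.

CLAIM 5.2. *Suppose the invariants hold before a phase of stage $r$, and $\pi(i)\ge1/4$ for all $i$. Then χ can be found with the following properties.*

*(a) $|e(i)|\le\eta_r/4$ for all $i$.*

*(b) Let $v$ have rank $s$, and suppose that $v$ is passive or $s>r$. Then its mass is multiplied by a factor in $[1-\theta,1+\theta]$ and its centroid moves by at most $2\theta$, where $\theta=(2^{-r}+2^{-|s-r|})/32$.*

**Proof:** All quantities refer to the start of the phase. Define the linear map

$$\Lambda_v(y)=\Big(\sum_iy(i),\ \sum_iy(i)(x_i-c_v)\Big)\in\mathbb R^{d+1}.$$

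Let $\Delta_v$ be the change in $y_v$. Since $\Lambda_v(y_v)=(m_v,0)$ and $\theta<1/2$, part (b) follows from $\|\Lambda_v(\Delta_v)\|\le\theta m_v$. By (I1), if $v$ has rank $s$ and $y$ is supported within the support of $y_v$, then

$$\|\Lambda_v(y)\|\le(1+2s)\|y\|_1.\tag{2}$$

Let $V_j$ be the set of nodes of rank $r+j$. Their subtrees are disjoint. For $v\in V_j$, let $\pi_v(i)$ be the weight of $i$ on passive leaves below $v$, and put $h_{vq}(i)=p_q(i)\pi_v(i)/\pi(i)$. With $[\cdot]$ denoting an indicator,

$$\Delta_v=M\sum_q(\chi_q-\xi_q)\big([q\text{ is below }v]\,p_q-h_{vq}\big).$$

We will apply Lemma 5.2 to

$$u_{vq}=\frac1{9j}\Lambda_v\big([q\text{ is below }v]\,p_q-[j>r]\,h_{vq}\big),\qquad W_v=\frac{3m_v}{M}.$$

We first check its hypotheses. If $q$ is below $v$, then $\Lambda_v(p_q)=(1,c_q-c_v)$ has norm at most $1+2j\le3j$. If $j>r$, then (2) gives $\|\Lambda_v(h_{vq})\|\le6j\|h_{vq}\|_1$. Since $\sum_{v\in V_j}\|h_{vq}\|_1\le1$, we get $\sum_{v\in V_j}\|u_{vq}\|\le1$.

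Next, $M\sum_q\xi_qp_q(i)\le1-\pi(i)\le3\pi(i)$, so $\sum_q\xi_q\|h_{vq}\|_1\le3m_v/M$. The values $\xi_q$ for $q$ below $v$ sum to at most $m_v/M$. Hence

$$\sum_q\xi_q\|u_{vq}\|\le\Big(\frac13+2\Big)\frac{m_v}M\le W_v.$$

By (I3) and (1), $W_v\ge b^j\ge t_j$. By (I2), $\|p_q\|^2\le\|p_q\|_\infty\le2B^{-r}$.

The lemma now gives $|e(i)|\le2\sqrt2\,\kappa MB^{-r/2}\le\eta_r/4$, which is (a). In particular, every multiplier in Step 2(c) lies in $[1-\eta_r,1+\eta_r]$. By the lemma and (1), we also have

$$\Big\|9jM\sum_q(\chi_q-\xi_q)u_{vq}\Big\|\le135j\sqrt{t_j/W_v}\;m_v\le2^{-j}m_v/32.\tag{3}$$

There are three cases for (b).

*Case 1:* $v\in V_j$ with $j>r$. The vector in (3) is exactly $\Lambda_v(\Delta_v)$.

*Case 2:* $v\in V_j$ with $j\le r$. The vector in (3) omits only the change on passive leaves. That change has $\ell_1$ norm at most $\eta_rm_v$. Since $s\le2r$, (2) and (1) bound its contribution by $6r\eta_rm_v\le2^{-r}m_v/32$.

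*Case 3:* $v$ is passive. The whole change is on passive leaves, and the estimate of Case 2 applies. □

CLAIM 5.3. *The invariants hold throughout Step 2.*

**Proof:** We use induction on the phases. In the first phase of a stage, $\pi(i)=1/2$. In the second, $\pi(i)\ge1/2-\eta_r/4\ge1/4$. So Claim 5.2 applies.

An active node that survives is only multiplied by a scalar. This changes neither its centroid nor the ratios $y_v(i)/m_v$. For a fixed rank $s$, the values of θ over all phases sum to at most $2(1+3)/32=1/4$. This proves (I1).

A passive phase of stage $r$ multiplies $y_v(i)/m_v$ by at most $(1+\eta_r)/(1-\eta_r)$. By (1), the product of these factors is below 2. This proves (I2).

A surviving node of rank $s<L$ has mass at least $b^s$ after its active phase in stage $s$. It is never active or copied again, so it keeps at least $3/4$ of that mass. The root never changes. This proves (I3). □

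CLAIM 5.4. *A fractional dendrogram with step at most 2, in which every internal node has $m_v\ge2^{r(v)}$, gives a dendrogram of width at most 20.*

**Proof:** The vectors describe a flow that sends one unit from each point to its leaves and then up to the root. By integrality of flows, we can assign each point to one of its leaves so that the set $A_v$ assigned to the subtree of $v$ has size $n_v\in\{\lfloor m_v\rfloor,\lceil m_v\rceil\}$, for every $v$.

Let $v$ be internal, and let $u^+$ denote the parent of $u$. With $u$ ranging over the proper descendants of $v$,

$$\sum_{i\in A_v}(x_i-c_v)=\sum_un_u(c_u-c_{u^+})=\sum_u(n_u-m_u)(c_u-c_{u^+}).$$

The first equality telescopes along paths. The second holds because each centroid is the weighted mean of its children's centroids.

Leaves contribute at most $n_v+m_v$ to $\sum_u|n_u-m_u|$. Each internal node contributes at most 1, and there are at most $\sum_{s\ge1}m_v/2^s=m_v$ of them. Since $m_v\ge2$, we have $n_v\ge2m_v/3$. Therefore

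$$\|c(A_v)-c_v\|\le2(n_v+2m_v)/n_v\le8.$$

For a leaf $u$ with $A_u$ nonempty, $c(A_u)=c_u$. So the nonempty sets at the children of $v$ have centroids within 10 of $c_v$, and so do all their unions. Working upwards, join these sets in any order. Every join has length at most 20. □

By (I1) and (I3), Claim 5.4 applies after Step 2. Undoing the scaling gives width at most $40Kg=5440g$. There are at most $\log_2n$ stages and each at most doubles the tree, so the running time is polynomial. The other inequality of the theorem is Lemma 5.1. □

## 6. THE ALGORITHMS

It remains to find a fractional dendrogram with a small step. By Observation 3.1, we can try a short list of powers of two and return the best dendrogram obtained. So assume that $\gamma^*\le\gamma\le2\gamma^*$.

### 6.1 A Constant Factor Algorithm

THEOREM 6.1. *For an absolute constant $C$, a dendrogram of width at most $C\gamma^*$ can be found deterministically in time $\min\{n^{O(d)},n^{O(\log^2n)}\}$.*

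**Proof:** We need a set $Z$ containing a point within γ of each centroid of an optimal dendrogram. There are two choices.

(a) The grid of side $\gamma/\lceil\sqrt d\rceil$. By a volume bound, each ball of radius $4\gamma$ contains $2^{O(d)}$ grid points.

(b) All averages of $k=\lceil\ln n\rceil$ data points, with repetition. This is Maurey's sampling argument [15]. By Lemma 3.1(b), the average of $k$ independent random points of a cluster $A$ has expected squared distance $\operatorname{Var}(A)/k\le\gamma^2$ from $c(A)$.

We use a program indexed by paths, as has been done for max-min allocation [2]. Build a template tree whose nodes have labels $(z_v,r(v))$. The root has label $(c(S),L)$, where $L=\lfloor\log_2n\rfloor$. A node labeled $(z,r)$ with $r\ge1$ has the following children:

- a node $(z',r')$ for each $z'\in Z$ within $4\gamma$ of $z$ and each $1\le r'<r$;
- a leaf $(x_i,0)$ for each data point within $4\gamma$ of $z$.

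There are at most $2^L$ sequences of ranks. So the template has $n^{O(d)}$ nodes under (a), and $n^{O(\log^2n)}$ nodes under (b).

Seek nonnegative vectors $y_v$, possibly zero, that satisfy Definition 5.1(a), with each leaf supported on its own point, and such that

$$y_v(i)\le2^{-r(v)}m_v,\qquad\Big\|\sum_iy_v(i)(x_i-z_v)\Big\|\le\gamma m_v.\tag{4}$$

This system is feasible. Apply Lemma 5.1 to an optimal dendrogram, and map the result into the template from the root down. Each internal node other than the root uses a point of $Z$ within γ of its centroid. Add the vectors that reach the same template node. The conditions (4) are preserved by addition.

Ben-Tal and Nemirovski [5] give a linear system of size polynomial in $d$, with auxiliary variables, that is solvable if $\|w\|\le t$ and only if $\|w\|\le2t$. Use it for the norm constraints in (4), solve the resulting linear program, and delete the nodes with zero vectors. Every remaining centroid is within $2\gamma$ of its label. We obtain a 2-spread fractional dendrogram with step at most $8\gamma$, and Theorem 5.1 applies. □

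### 6.2 A Polynomial Time Algorithm for All Dimensions

THEOREM 6.2. *A dendrogram of width $O(\gamma^*\sqrt{\log n})$ can be found deterministically in time polynomial in $n$ and $d$.*

**Proof:** Put $\Gamma=3\gamma\lceil\sqrt{\ln n}\rceil$. A *chain* consists of data points $z_0,\dots,z_t$ and sets $P_0,\dots,P_t$, where $t\ge0$, such that:

- consecutive points $z_k$ are within $4\Gamma$ of each other, and $z_t$ is within Γ of $c(S)$;
- $P_k$ consists of $4^k$ data points within $2\Gamma$ of $z_k$.

Different sets $P_k$ may overlap. The *vector* of the chain is $\sum_k\mathbf 1_{P_k}$.

CLAIM 6.1. *The all-ones vector is a nonnegative combination of chain vectors, with total weight at most $n$.*

**Proof:** In an optimal dendrogram, call the maximal subclusters $A'\subset A$ with $\|c(A')-c(A)\|>\Gamma$ the *offspring* of $A$. By maximality, their centroids are within $\Gamma+\gamma\le2\Gamma$ of $c(A)$. They are disjoint, so convexity and Lemma 3.1(b) give

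$$\Gamma^2\sum_{A'}|A'|\le|A|\operatorname{Var}(A)\le\Gamma^2|A|/18.$$

The remaining points form a set $O(A)$ of size at least $17|A|/18$, lying within Γ of $c(A)$. Start from $S$ and take offspring repeatedly. The resulting sets $O(A)$ partition $S$. The clusters $k$ generations below $A$ contain at most $18^{-k}|A|$ points in total.

Let $i\in O(A_0)$, and let $A_1,\dots,A_t=S$ be the successive generations above $A_0$. Define a random chain for $i$ as follows. Take $z_0=x_i$ and $P_0=\{i\}$. For $k\ge1$, take any $z_k\in O(A_k)$ and a uniformly random $4^k$-subset $P_k$ of $O(A_k)$. This is possible because $|A_k|\ge18^k$.

Give these distributions weights $\lambda_i\in[0,1]$, from the lowest generation upwards. A point $i\in O(A)$ is used only by its own chains and by those started in generations below $A$. The latter cover it with total weight at most

$$\sum_{k\ge1}18^{-k}|A|\cdot\frac{4^k}{|O(A)|}\le\frac{18}{17}\cdot\frac27<1.$$

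Choose $\lambda_i$ to bring its total to exactly 1. □

Any linear function can be minimized over chain vectors in polynomial time. For each pair $(z,k)$, take the $4^k$ cheapest points within $2\Gamma$ of $z$, discarding the pair if there are too few. Then find a shortest path through the layers $k\le\log_4n$. Given such an optimization oracle for a rational polytope, any of its points can be written as a convex combination of vertices in polynomial time [10]. Apply this to the convex hull of 0 and $n$ times the chain vectors. We obtain the combination of Claim 6.1 with polynomially many chains.

For a chain of weight $\lambda>0$, create nodes $v_0,\dots,v_t$, where $v_k$ has rank $k$ and vector $\lambda\sum_{a\le k}\mathbf 1_{P_a}$. Node $v_0$ is a leaf. For $k\ge1$, the children of $v_k$ are $v_{k-1}$ and one leaf of weight λ for each point of $P_k$. Attach $v_t$ to a common root of rank $\lfloor\log_2n\rfloor>t$.

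The entries at $v_k$ are at most $\lambda(k+1)\le\lambda2^k$, and its mass is at least $\lambda4^k$. So the tree is 2-spread. The centroid of $v_k$ is within $2\Gamma+4\Gamma\sum_{a\ge1}a4^{-a}<4\Gamma$ of $z_k$. So the step is at most $12\Gamma$, and Theorem 5.1 completes the proof. □

## 7. CONCLUSION

The γ constraint creates dead-ends of its own, and the closest-pair algorithm may need a logarithmically larger γ to avoid them. Nevertheless, the least feasible γ is determined, up to an absolute constant, by fractional dendrograms whose higher nodes are spread over exponentially many points. This gives a constant factor approximation that is polynomial in each fixed dimension and quasi-polynomial in general. In unbounded dimension the factor cannot be reduced to 1.002 unless **NP** has quasi-polynomial time algorithms.

Our constants are large, and we make no claim about practical performance. We have not determined whether a constant factor is attainable in polynomial time in unbounded dimension, or whether DC is **NP**-hard on a line.

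## 9. APPENDIX A

**Proof of Theorem 2.1**

A dendrogram is a certificate, so DC is in **NP**. We reduce from Three-Dimensional Matching (3DM), which is **NP**-complete even when each element lies in at most three triples [9].

*Instance:* Disjoint sets $X,Y,Z$ of equal size and a set $T\subseteq X\times Y\times Z$.

*Question:* Does some subset of $T$ cover every element exactly once?

We first build an edge-colored graph. Start with vertex set $Y\cup Z$ and color set $X$. For each triple $(x,y,z)$, add four new colors $a_1,\dots,a_4$ and a path from $y$ to $z$ through eight new vertices. Color its nine edges, in order,

$$a_1,\ a_2,\ x,\ a_3,\ a_2,\ a_4,\ a_3,\ a_1,\ a_4.$$

A vertex *touches* a color if it lies on an edge of that color. The following can be read off the construction.

(a) Degrees are at most three, and each color class is an induced matching with at most three edges.

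(b) At most one vertex touches any two given colors.

(c) There are twice as many vertices as colors.

On each path, a perfect matching takes either the five odd edges or the four even edges. Both choices use each $a_i$ once. Only the first covers $y,z$ and uses $x$. So the 3DM instance has a solution if and only if the graph has a *rainbow* perfect matching, that is, one using each color once.

We now create one coordinate for each edge. A vertex becomes the point with entry 2 on its incident edges. A color becomes the point with entry 3 on its edges. Add private coordinates so that every vertex has exactly three entries 2 and every color has exactly three entries 3.

Vertices have squared norm 12 and colors have squared norm 27. The inner product is 4 for adjacent vertices, 6 for a vertex and a color it touches, and 0 for all other pairs. We show that $(\gamma^*)^2\le23$ if a rainbow perfect matching exists, and that $(\gamma^*)^2\le23.1$ only if one exists.

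**If part:** Join the ends of each matching edge, at squared distance 16. Join the pair to its color, at squared distance $27+8-12=23$. Each resulting centroid is nonnegative and has squared norm $83/9$. So all remaining joins, in any order, have squared length at most $166/9<23$.

**Only if part:** Take a dendrogram whose squared width is at most 23.1.

CLAIM 9.1. *In every cluster other than a single color, we can reserve for each of its colors two of its vertices that touch that color, with no vertex reserved twice. Moreover, this can be done so that, if no vertex is left unreserved, each reserved pair is an edge of its color.*

**Proof:** We use induction on the joins. The claim holds for a single vertex, and passes to the union of two clusters for which it holds. Two single colors have squared distance 54 and cannot be joined.

It remains to consider a single color $x$ joining a cluster $A$ for which the claim holds. Let $A$ have $N$ points, of which $j$ are colors and $k$ are vertices touching $x$. Counting squared norms and reserved pairs,

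$$N^2\|c(A)\|^2\ge12(N-j)+27j+24j=12N+39j.$$

Also $\langle x,c(A)\rangle=6k/N$. Hence $\|x-c(A)\|^2\le23.1$ implies

$$12(k-1)\ge3.9N+39j/N.\tag{5}$$

In particular $k\ge2$. By (a), $k\le6$, so $N\le15$.

*Case 1:* $j\ge1$. By (b), at most $j$ of the $k$ vertices are reserved, so $N\ge3j+(k-j)$. Suppose that $k\le j+2$. Then $N\ge3k-4$, and (5) gives $39j/N\le4+0.1N\le5.5$. But (5) also gives $3.9N\le12(j+1)\le24j$, so $39j/N>6$. This contradiction shows that $k\ge j+3$. We can therefore reserve two vertices for $x$ and leave a vertex unreserved.

*Case 2:* $j=0$. Reserve two of the $k$ vertices. A vertex remains unreserved unless $N=2$. If $N=2$, the two vertices were joined to each other. They are adjacent, because nonadjacent vertices have squared distance 24. Both touch $x$, so by (a) their edge has color $x$. □

By (c), the root has no unreserved vertex. Its reserved pairs therefore form a rainbow perfect matching. Taking $\gamma=4.8$ proves that DC is **NP**-hard, and $\sqrt{23.1/23}>1.002$ gives the hardness of approximation. □
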